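# LOWER BOUNDS FOR MINIMUM DISTANCE ESTIMATORS IN RANDOM COEFFICIENT REGRESSION WITH BOUNDED REGRESSORS

Claude

*Autonomous unpublished manuscript*

Beran and Millar estimated the coefficient distribution in a random coefficient regression by minimizing a weighted $L_2$ distance between characteristic functions, and proved consistency. This paper finds the rate of their estimator for a scalar response, bounded coefficients, and bounded regressors whose law dominates a multiple of the uniform law on a cube (or, without an intercept, on the sphere that carries them). With a Gaussian weight, the Wasserstein error of every exact minimizer has order $\log\log n/\log n$, at every coefficient distribution that is not singular. The lower bound extends to all relative minima of the discretized criterion. The exact rate is found for every weight with iid, symmetric, log-concave coordinates of full support. For these weights the fitted prediction quantiles also converge only logarithmically on average, when the regressor cube is centered and the coefficients are uniform on a box. A Cauchy weight gives polynomial rates for prediction, and for the coefficient distribution itself under the spherical design.

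*AMS subject classifications.* Primary 62G05, 62G20; secondary 62J05.

*Key words and phrases.* Characteristic function, minimum distance, prediction interval, Radon transform, Remez inequality, Wasserstein metric.

## 1. Introduction

Consider the regression model

$$Y_i=A_i+X_i\cdot B_i,\qquad 1\le i\le n, \tag{1.1}$$

where $Y_i$ is real, $X_i$ and $B_i$ lie in $R^q$, the triples $(A_i,B_i,X_i)$ are iid, and $(A_i,B_i)$ is independent of $X_i$. Only the pairs $(Y_i,X_i)$ are observed. The problem is to estimate the distribution $F_0$ of the coefficients.

Beran and Millar (1994) proposed to choose the distribution whose fitted characteristic function for $(Y,X)$ is nearest, in $L_2(Q)$, to the empirical one. The method has no bandwidth. Under support conditions they proved it consistent for every weight $Q$ of full support. They gave no nonparametric rate, and they suggested on intuitive grounds that $Q$ be concentrated near the origin. We ask what rate can be attached to their consistency theorem, and how it depends on $Q$.

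Two bounded designs are treated. In Case I there is an intercept, and the law of $X$ dominates a multiple of Lebesgue measure on a cube. In Case II there is no intercept, $X$ lies on the unit sphere, and its law dominates a multiple of the uniform law. The table gives orders of error, in probability, for exact minimizers. The first two columns refer to the Wasserstein metric and to any $F_0$ on a given box that is not singular. The last refers to the average error of the prediction quantiles, when the design cube is centered and $F_0$ is uniform on a box. The constants $\gamma$ and $C$ are positive.

| iid coordinates of $Q$ | Case I | Case II | Prediction, Case I |
|---|---|---|---|
| Gaussian | $\asymp\log\log n/\log n$ | $\asymp\log\log n/\log n$ | $\gtrsim(\log n)^{-C}$ |
| Laplace | $\asymp1/\log n$ | $\asymp1/\log n$ | $\gtrsim(\log n)^{-C}$ |
| Cauchy | $\lesssim1/\log n$ | $\lesssim n^{-\gamma}$ | $\lesssim n^{-\gamma}$ |

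Thus the Gaussian weight is suboptimal in every column. In the last two columns it turns a polynomial rate into a logarithmic one.

Rates for model (1.1) have so far been obtained for other procedures. Beran, Feuerverger and Hall (1996), Hoderlein, Klemelä and Mammen (2010) and Holzmann and Meister (2020) study estimators of smooth densities. Logarithmic rates under limited variation of the regressors appear in Hohmann and Holzmann (2016) and Gaillac and Gautier (2022). The preprint *Sharp stability for restricted Cramér–Wold projections* (2026) treats the corresponding deterministic problem in the Wasserstein metric. Lim, Ye and Han (2025) replace the Beran–Millar criterion by a sliced Wasserstein criterion with nearest neighbor smoothing, and obtain polynomial rates in Case II. We know of no earlier nonparametric rate for the original estimator.

The criterion is a kernel distance. Root-$n$ bounds in such distances are familiar [Chérief-Abdellatif and Alquier (2022)], as is the fact that smooth kernels control the Wasserstein metric poorly [Vayer and Gribonval (2023)]. The second fact shows that *some* inaccurate distributions nearly minimize the criterion. It says nothing about the minimizer. Indeed, if the coefficients were observed directly, the minimizer would be their empirical distribution for every $Q$ of full support, and it would converge at a polynomial rate.

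What changes in regression is that the model restricts $E(Y\mid X)$ to be linear, and the sample violates this restriction slightly. We show that the violation keeps the derivative of the criterion from being smaller than a power of $n$, whatever distribution is fitted. When $Q$ has light tails, this derivative is an analytic function of the coefficients that behaves like a polynomial of logarithmic degree. A minimizer must put its mass on the zeros of this function or on the boundary of the box, and so leaves large holes.

Locating the support of an estimator through such a derivative goes back to Lindsay (1983). The closest precedent for our argument is Polyanskiy and Wu (2020), who count zeros of analytic functions to bound the number of atoms of a univariate mixture maximum likelihood estimator. Our logarithmic upper bounds use moment comparison, as in Kong and Valiant (2017) and Wu and Yang (2020).

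Section 2 states the bounds for the coefficient distribution, and Section 3 treats prediction. Proofs are in Section 4.

## 2. Rates for the coefficient distribution

### 2.1. *Definitions and assumptions*

Write (1.1) as $Y_i=\xi_i\cdot Z_i$ with $Z_i\in R^d$. Throughout, the distribution $F_X$ of $X_i$ has bounded support and one of the following holds.

**Case I.** $\xi_i=(1,X_i)$, $Z_i=(A_i,B_i)$ and $d=q+1\ge2$. The distribution $F_X$ dominates a positive multiple of Lebesgue measure on some cube.

**Case II.** $A_i=0$, $\xi_i=X_i$, $Z_i=B_i$ and $d=q\ge2$. The distribution $F_X$ is carried by the unit sphere and dominates a positive multiple of the uniform distribution there.

Fix a compact box $K\subset R^d$ with nonempty interior. Boxes have sides parallel to the axes. Let $\mathbf F$ be the set of probabilities on $K$, and assume $F_0\in\mathbf F$. Let $\mathbf C(m)$ consist of the uniform distributions on $m$ points of $K$, ties allowed. Write $W$ for the Wasserstein metric of order one.

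For $(t,u)\in R\times R^q$, put

$$\hat\phi_n(t,u)=\frac1n\sum_{j}e^{itY_j+iu\cdot X_j},\qquad e_z(t,u)=\frac1n\sum_j e^{it\xi_j\cdot z+iu\cdot X_j},\qquad \phi_{n,F}=\int e_z\,dF(z).$$

Given a probability $Q$ on $R^{1+q}$, the Beran–Millar criterion is

$$D_n(F)=\|\phi_{n,F}-\hat\phi_n\|_{L_2(Q)}. \tag{2.1}$$

Their estimator minimizes $D_n$ over $\mathbf F$, and its discrete version minimizes $D_n$ over $\mathbf C(m_n)$. Both minima are attained, by compactness. We use three conditions on the weight.

**Q1** (Light tails). $Q=Q_1\times Q_2$, where $Q_1$ on $R$ and $Q_2$ on $R^q$ are symmetric and $Q_2$ has full support. Moreover, $Q_1$ dominates a positive multiple of Lebesgue measure near 0, and $\int e^{\lambda_0|t|}dQ_1<\infty$ for some $\lambda_0>0$.

**Q2** (Log-concavity). The coordinates of $Q$ are iid with a positive, even, log-concave density.

**Q3** (Heavy tails). $Q$ has a density at least $c(1+|w|)^{-s}$ at every $w$, for some $c>0$ and $s>q+1$.

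Condition Q2 implies Q1. Under Q1, define

$$\lambda_n=\sup\Big\{\lambda:\int e^{\lambda|t|}dQ_1(t)\le n\Big\},\qquad r_n=\frac{\log(2+\lambda_n)}{\log n}. \tag{2.2}$$

For large $n$ we have $\lambda_0\le\lambda_n=O(\log n)$. Define also

$$V_F(z)=\operatorname{Re}\langle\phi_{n,F}-\hat\phi_n,e_z\rangle_{L_2(Q)},\qquad U_F=\frac{\partial V_F}{\partial z_1},\qquad S_n(F)=\int\chi\,U_F^2\,dF. \tag{2.3}$$

Here $\chi(z)=(z_1-a_-)(a_+-z_1)$, and $[a_-,a_+]$ is the first side of $K$. Call $F\in\mathbf F$ *stationary* if $S_n(F)=0$.

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$, on $m$ or on the candidate $F$.

**PROPOSITION 2.1 (Stationarity).** *Assume Q1. Every minimizer of $D_n$ over $\mathbf F$ is stationary. So is every relative minimizer over $\mathbf C(m)$, for every $m$, when $D_n$ is viewed as a function of the $m$ support points.*

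*If $F$ belongs to one of these families and $D_n^2(F)$ exceeds the minimum over that family by at most $\eta\le1$, then $S_n(F)\le C\eta^{1/2}$.*

### 2.2. *Lower and upper bounds*

The main result holds at each fixed $F_0$ with a nonzero absolutely continuous part, however smooth that part may be.

**PROPOSITION 2.2 (Lower bound).** *Assume Q1, and suppose that $F_0$ is not singular with respect to Lebesgue measure on $R^d$. There are $c,\kappa>0$ such that, with probability tending to one,*

$$W(F,F_0)\ge c\,r_n\quad\text{for every }F\in\mathbf F\text{ with }S_n(F)\le n^{-\kappa}. \tag{2.4}$$

By Proposition 2.1, neither additional support points nor a more thorough search for the global minimum can evade (2.4).

Say that $F\in\mathbf F$ *fits* if $D_n(F)\le(\log n/n)^{1/2}$. Conditioning on the regressors gives $ED_n^2(F_0)\le1/n$. Drawing $m$ points independently from $F_0$ shows that

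$$\min_{\mathbf C(m)}D_n\le D_n(F_0)+m^{-1/2}.$$

Hence minimizers over $\mathbf F$, and over $\mathbf C(m_n)$ with $m_n\ge n$, fit with probability tending to one. This remains true if the minimum is attained only to within $O_p(n^{-1/2})$.

**PROPOSITION 2.3 (Upper bound).** *Let $2\le H_n=O(\log n)$ and $c_0>0$. Suppose that, for large $n$, $Q$ has a density at least $n^{-1/4}$ on the cube $|w|_\infty\le c_0\log n/H_n$. Then, with probability tending to one uniformly in $F_0\in\mathbf F$, every $F$ that fits satisfies*

$$W(F,F_0)\le C\,\frac{\log H_n}{\log n}. \tag{2.5}$$

*One may take $H_n=2+\lambda_n$ under Q2 and $H_n=2$ under Q3.*

The three propositions combine as follows.

**COROLLARY 2.4 (Exact rate).** *Assume Q2, and suppose that $F_0$ is not singular. With probability tending to one, every exact minimizer $\hat F_n$ of $D_n$ over $\mathbf F$, or over $\mathbf C(m_n)$ with $m_n\ge n$, satisfies*

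$$c\,r_n\le W(\hat F_n,F_0)\le C\,r_n.$$

**EXAMPLE 1.** For the standard Gaussian weight, $\lambda_n\sim(2\log n)^{1/2}$ and the rate is $\log\log n/\log n$.

In Case I the same rate holds for every centered nonsingular Gaussian $Q$. To see this, write $u=u'+tv$ with $v$ constant and $u'$ independent of $t$. Replacing $B_i$ by $B_i+v$ reduces the lower bound to Q1. For the upper bound take $H_n=\log n$.

**EXAMPLE 2.** For the Laplace weight, $\lambda_n$ is bounded and the rate is $1/\log n$. By contrast, $r_n\log n\to\infty$ whenever $Q_1$ has all exponential moments.

### 2.3. *Choice of the weight*

The next two statements separate the loss due to the weight from the difficulty of the problem. Let $F^x$ be the conditional distribution of the response at $X=x$ when the coefficients have distribution $F$. Put

$$\overline W(F,F_0)=\int W(F^x,F_0^x)\,dF_X(x). \tag{2.6}$$

**PROPOSITION 2.5 (Heavy tails).** *Assume Q3. There is $\gamma=\gamma(s,q)>0$ such that, with probability tending to one uniformly in $F_0\in\mathbf F$, every $F$ that fits satisfies $\overline W(F,F_0)\le Cn^{-\gamma}$. In Case II it also satisfies $W(F,F_0)\le Cn^{-\gamma}$.*

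**PROPOSITION 2.6 (Benchmark).** *In Case I there is $c>0$ such that, for $n\ge2$, every estimator $\check F_n$ satisfies*

$$\sup_{F_0\in\mathbf F}\Pr\big[W(\check F_n,F_0)\ge c/\log n\big]\ge1/4.$$

Proposition 2.6 is a standard moment matching bound, in line with the limited-angle results cited in Section 1, and is included for comparison. It shows that the Laplace and Cauchy weights attain the minimax rate in Case I. For exact minimizers, no weight that satisfies Q1 with all exponential moments of $Q_1$ finite does so. In Case II, no weight that satisfies Q1 gives a polynomial rate.

**REMARK.** Beran and Millar allow a numerical error of $o_p(n^{-1/2})$ in the minimization. Our upper bounds cover that tolerance, whereas Proposition 2.2 requires a smaller power of $n$. Since exact minimizers meet their definition, no rate faster than $r_n$ can hold under Q1 for all estimators that meet it. We do not exclude that a particular inexact minimizer does better.

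## 3. Prediction intervals

The motivating application in Beran and Millar (1994) is the prediction interval at $X=x$ whose endpoints are the $(1\pm\alpha)/2$ quantiles of $\hat F_n^x$. On the line, $W$ is the $L_1$ distance between quantile functions. Therefore $\overline W(\hat F_n,F_0)$ is the absolute error of these endpoints, averaged over the two endpoints, over $\alpha\in(0,1)$ and over $x\sim F_X$.

This loss involves no extrapolation beyond the design, and Proposition 2.5 shows that it can be made polynomially small. One might hope that the holes in $\hat F_n$ disappear under projection. They do not when $F_0$ has an edge.

**PROPOSITION 3.1 (Slow prediction).** *Assume Q1 and Case I, with the design cube centered at the origin. Suppose there are $a_0\in R$, $\delta_0>0$ and a cube $J\subset R^q$ such that:*

(a) *$F_0$ dominates a positive multiple of Lebesgue measure on $(a_0-\delta_0,a_0)\times J$;*

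(b) *$F_0$ gives no mass to $(a_0,a_0+\delta_0)\times J$.*

*Then, with probability tending to one, every stationary $F$ satisfies*

$$\overline W(F,F_0)\ge(\log n)^{-(q+2)(q+3)-1}. \tag{3.1}$$

The uniform distribution on any nondegenerate box in $K$ satisfies (a) and (b). We do not claim that the exponent in (3.1) is sharp.

## 4. Proofs

Let $R\ge1$ bound the $\ell_1$ norm of $\xi_i$. Under Q1, let $k_1,k_2$ be the characteristic functions of $Q_1,Q_2$, which are real and even. Put $\sigma_i=F^{X_i}-\delta_{Y_i}$. Then

$$V_F(z)=\frac1{n^2}\sum_{i,j}k_2(X_i-X_j)\int k_1(\xi_j\cdot z-y)\,d\sigma_i(y). \tag{4.1}$$

This formula extends $U_F$ holomorphically to the tube $|\operatorname{Im}z|_\infty<\lambda_n/R$, where

$$|U_F(z)|\le2\int|t|\,e^{R|t|\,|\operatorname{Im}z|_\infty}\,dQ_1(t).$$

Consequently, for large $n$, every sample and every $F\in\mathbf F$,

$$|U_F(z)|\le C_0\ \text{ if }|\operatorname{Im}z|_\infty\le\sigma_0:=\frac{\lambda_0}{2R},\qquad |U_F(z)|\le C_0n\ \text{ if }|\operatorname{Im}z|_\infty\le\frac{\lambda_n}{2R}, \tag{4.2}$$

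with a constant $C_0\ge1$.

**PROOF OF PROPOSITION 2.1.** Let $F_\varepsilon$ be the image of $F$ under the map that replaces $z_1$ by $z_1-\varepsilon\chi(z)U_F(z)$. Since $U_F$ is uniformly bounded on $R^d$, this map sends $K$ into itself for $0<\varepsilon\le\varepsilon_0$, a constant. It also preserves $\mathbf C(m)$.

The second derivatives of $V_F$ are uniformly bounded, and $\|e_z-e_{z'}\|\le C|z-z'|$. Hence

$$D_n^2(F_\varepsilon)-D_n^2(F)=2\int V_F\,d(F_\varepsilon-F)+\|\phi_{n,F_\varepsilon}-\phi_{n,F}\|^2\le-2\varepsilon S_n(F)+C\varepsilon^2 .$$

Let $\varepsilon\to0$ for the first assertions, and take $\varepsilon=\varepsilon_0\eta^{1/2}$ for the last. □

The lower bounds rest on three lemmas. The first is a form of the classical two-constants theorem.

**LEMMA 4.1.** *Fix $\sigma,D>0$. Let $G$ be holomorphic with $|G|\le1$ on the tube $|\operatorname{Im}z|_\infty<\sigma$ in $\mathbb C^d$. Let $|z^*|_\infty\le D$ and $|\operatorname{Im}z^*|_\infty\le\sigma/2$. For every real box $\mathcal B\subset[-D,D]^d$ with sides $\rho_1,\dots,\rho_d>0$,*

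$$\sup_{\mathcal B}|G|\ge|G(z^*)|^{\,C\prod_i\log(2+1/\rho_i)},$$

*where $C$ depends only on $\sigma,D,d$.*

**PROOF.** By changing one coordinate at a time, it suffices to treat $d=1$. Let $x$ be the center of $\mathcal B$. Map the strip onto the unit disc by $z\mapsto\tanh[\pi(z-x)/(4\sigma)]$. The image $w^*$ of $z^*$ has $|w^*|\le1-c$. The image of $\mathcal B$ contains an interval $[-r,r]$ with $c'\min(\rho_1,1)\le r\le c/2$.

Put $v(w)=(|w-r|+|w+r|)/2$. The function $\operatorname{arccosh}(v(w)/r)$ vanishes on $[-r,r]$ and is harmonic elsewhere. The ellipse $\{v<1\}$ lies in the disc, and $v(w^*)\le1-c/2$. The maximum principle in this ellipse gives

$$\log|G(z^*)|\le\Big(1-\frac{\operatorname{arccosh}(v(w^*)/r)}{\operatorname{arccosh}(1/r)}\Big)\log\sup_{\mathcal B}|G| .$$

The derivative of $v\mapsto\operatorname{arccosh}(v/r)$ is at least 1 on $(r,1]$. So the factor in parentheses is at least $c/(2\log(2/r))$, and the lemma follows. □

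The second lemma contains the statistical part of the argument. Its uniformity in $F$ removes any need to locate the minimizer.

**LEMMA 4.2.** *Assume Q1, and suppose that $F_0$ is not singular. With probability tending to one, for every $F\in\mathbf F$ and every box $\mathcal B\subset K$ with sides $\rho_1,\dots,\rho_d>0$,*

$$\sup_{\mathcal B}|U_F|\ge\exp\Big\{-C\log n\prod_i\log(2+1/\rho_i)\Big\}. \tag{4.3}$$

**PROOF.** *Step 1: a contrast that no $F$ can fit.* Consider the cubic forms $f(\xi)=\xi^{(1)}g(\xi)$, where $\xi^{(1)}$ is the first coordinate and $g$ is a quadratic form on $R^d$. They make up a space of dimension $d(d+1)/2>d$. Put

$$w_i=\frac1n\sum_jk_2(X_i-X_j)f(\xi_j).$$

The condition

$$\sum_iw_i\xi_i=0 \tag{4.4}$$

consists of $d$ linear equations in $f$. Choose a solution whose coefficient vector has unit norm, as a measurable function of the regressors. Then $|w_i|\le C$.

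By the law of large numbers, the quadratic form

$$f\mapsto\frac1n\sum_iw_if(\xi_i)=\int\Big|\frac1n\sum_jf(\xi_j)e^{iu\cdot X_j}\Big|^2dQ_2(u)$$

converges in probability to $\int|Ef(\xi)e^{iu\cdot X}|^2dQ_2(u)$, uniformly over $f$ of unit norm. Since $Q_2$ has full support, the limit vanishes only if $f(\xi)=0$ almost surely. In either design this forces $f=0$. Hence, with probability tending to one, at least $cn$ indices have $|w_i|\ge c$.

Write

$$F_0=\pi F_1+(1-\pi)F_2, \tag{4.5}$$

where $\pi>0$, $F_1$ and $F_2$ belong to $\mathbf F$, and $F_1$ has a bounded density. Generate the $Z_i$ from this mixture. With probability tending to one, some index $i$ with $|w_i|\ge c$ has $Z_i$ drawn from $F_1$.

Take the first such index, and condition on the regressors, the mixture labels and the other coefficients. Then $Y_i$ has a density bounded by $C$, because $|\xi_i|\ge1$. So $\omega_n=n^{-1}\sum_jw_jY_j$ has conditional density at most $Cn$. It follows that

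$$|\omega_n|\ge n^{-2} \tag{4.6}$$

with probability tending to one. The rest of the proof is deterministic and uses only (4.4), (4.6) and the bound on the $w_i$.

*Step 2: a function of one variable that is not small.* Fix $F\in\mathbf F$ and let $\mu=n^{-1}\sum_iw_i\sigma_i$. This signed measure has total variation at most $C$ and support in $[-C,C]$. By (4.4),

$$\int y\,d\mu(y)=\frac1n\sum_iw_i\,\xi_i\cdot\int z\,dF(z)-\omega_n=-\omega_n .$$

Put $\beta(t)=\int\sin(ty)\,d\mu(y)$. Then $\beta(0)=0$, $|\beta'(0)|\ge n^{-2}$ and $|\beta''|\le C$. Thus $|\beta(t)|\ge n^{-2}|t|/2$ for $|t|\le cn^{-2}$.

The even part of the function $k_1'''*\mu$ is

$$h(a)=-\int t^3\cos(ta)\,\beta(t)\,dQ_1(t).$$

Since $Q_1$ dominates a multiple of Lebesgue measure near 0,

$$\int h'\,d\mu=\int t^4\beta(t)^2\,dQ_1(t)\ge cn^{-18}.$$

So $|h'|\ge cn^{-18}$ somewhere in $[-C,C]$. Also $h'$ is holomorphic and bounded by a constant on the strip $|\operatorname{Im}a|<\lambda_0/2$. By Lemma 4.1, for each fixed $\rho>0$,

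$$\sup_{|a|\le\rho}|h'(a)|\ge n^{-C(\rho)}. \tag{4.7}$$

*Step 3: transfer to $U_F$.* Let $\Gamma(\xi)=(\xi^{(1)})^2$ in Case I and $\Gamma(\xi)=|\xi|^2$ in Case II. In both cases $\Gamma(\xi_j)=1$ for every $j$. Differentiating (4.1) therefore gives, for all $l\ge0$,

$$\Gamma(\partial)^lg(\partial)U_F(0)=\int k_1^{(2l+3)}(-y)\,d\mu(y)=h^{(2l)}(0). \tag{4.8}$$

Let $M_*$ be the maximum of $|U_F|$ on the complex polydisc $|z|_\infty\le\sigma_0/2$. Cauchy's inequalities and (4.8) give

$$|h^{(2l)}(0)|\le Cd^{\,l}(2l+2)!\,(2/\sigma_0)^{2l+2}M_*\le C^{l+1}(2l)!\,M_* .$$

The odd derivatives of $h$ vanish at 0. Summing the Taylor series shows that $|h'|\le CM_*$ on $[-\rho,\rho]$, for a small constant $\rho$. By (4.7), $M_*\ge n^{-C}$.

Finally, apply Lemma 4.1 to $U_F/C_0$, with $z^*$ a point where $M_*$ is attained. This yields (4.3). □

The third lemma uses two published facts. Let $P$ be a nonzero real polynomial of degree at most $L$ on the cube $I=[-1,1]^d$.

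(i) If $E\subset I$ occupies a fraction $v>0$ of the volume of $I$, then $\sup_I|P|\le(4d/v)^L\sup_E|P|$ [Brudnyi and Ganzburg (1973)].

(ii) If $L\rho\le1$, the points within distance $\rho$ of $\{z\in I:P(z)=0\}$ have volume at most $C_dL\rho$ [Wongkew (1993)].

**LEMMA 4.3.** *For each $\theta\in(0,1)$ there are $\Lambda_0\ge4$ and $c>0$, depending only on $\theta$ and $d$, with the following property. Let $\Lambda\ge\Lambda_0$ and $0<\varepsilon\le1/\Lambda$. Let $G$ be holomorphic with $|G|\le1$ on the polydisc $|z|_\infty\le\Lambda$, real at real points, and such that $\sup_I|G|\ge\varepsilon$. Put $N=\log(1/\varepsilon)/\log\Lambda$. Then the points of $I$ within distance $c/N$ of*

$$\partial I\cup\{z\in I:|G(z)|\le\varepsilon^5\}$$

*occupy at most a fraction $\theta$ of its volume.*

**PROOF.** Let $L=\lceil4N\rceil$. Since $N\ge1$, we have $L\le5N$ and $\varepsilon^5\le\Lambda^{-L}\le\varepsilon^4$. Let $P$ be the Taylor polynomial of $G$ at 0 of total degree $L$.

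Cauchy's inequality for $\zeta\mapsto G(\zeta z)$ bounds the homogeneous term of degree $j$ by $\Lambda^{-j}$ on $I$. Hence $|G-P|\le\Lambda^{-L}$ on $I$, and $\sup_I|P|\ge\varepsilon/2$.

Put $\eta=3\Lambda^{-L}$, which is less than $\varepsilon/2$. By (i), the set $\{|P|\le\eta\}$ occupies a fraction at most

$$4d\,(6/\varepsilon)^{1/L}\Lambda^{-1}\le8d\,\Lambda^{-3/4}$$

of $I$. This is at most $\theta/2$ if $\Lambda_0$ is large.

Where $|G|\le\varepsilon^5$ we have $|P|<\eta$. A point of $I$ with $|P|>\eta$ that is within $\rho$ of such a point is therefore within $\rho$ of a zero in $I$ of the nonzero polynomial $P^2-\eta^2$. By (ii), these points and the $\rho$-neighborhood of $\partial I$ together occupy a fraction at most $CL\rho$, provided $2L\rho\le1$. Take $\rho=c/N$ with $c$ small. □

**PROOF OF PROPOSITION 2.2.** Work on the event of Lemma 4.2. Choose $\theta$ so small that $F_1$ in (4.5) gives mass at most $1/2$ to any set occupying a fraction at most $\theta$ of $K$. Let $\Lambda_0$ be given by Lemma 4.3, and put $\Lambda_n=\Lambda_0(2+\lambda_n)$.

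Partition $K$ into finitely many congruent boxes, with half-sides at most

$$\{2R\Lambda_0(1+2/\lambda_0)\}^{-1}.$$

The partition does not depend on $n$. Map $I$ affinely onto one of the boxes, and let $G$ be $U_F/(C_0n)$ in the new coordinates. By (4.2), $|G|\le1$ on the polydisc of radius $\Lambda_n$. By (4.3), $\sup_I|G|\ge\varepsilon:=n^{-C_1}$ for a constant $C_1\ge1$. For large $n$, Lemma 4.3 applies with

$$N=C_1\log n/\log\Lambda_n\le C_1/r_n .$$

Doing this in every box produces a number $\rho_n=c\,r_n$ and a set $E\subset K$, depending on $F$, with $F_0(E)\ge\pi/2$. Each point of $E$ is the center of a ball of radius $2\rho_n$ that lies in $K$ and on which $|U_F|\ge n^{-5C_1}$.

On the $\rho_n$-neighborhood $E'$ of $E$ we also have $\chi\ge\rho_n^2$. Hence

$$F(E')\le n^{10C_1}\rho_n^{-2}S_n(F).$$

Take $\kappa=10C_1+1$. If $S_n(F)\le n^{-\kappa}$ and $n$ is large, then $F(E')\le\pi/4$. Every coupling of $F_0$ and $F$ must then move mass at least $\pi/4$ through distance at least $\rho_n$. This proves (2.4). □

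**PROOF OF PROPOSITION 3.1.** By (a), $F_0$ is not singular, so we may work on the event of Lemma 4.2. Put

$$\ell=\log n,\qquad h=\ell^{-1}(\log\ell)^{-2},\qquad\delta=h^{q+2}/\log\ell,\qquad\eta=\delta h .$$

Let $\Lambda_0$ correspond to $\theta=1/2$. Shrink $J$, once and for all, so that its half-side is at most $\sigma_0/\Lambda_0$.

For large $n$ the box $\mathcal B=[a_0-\delta,a_0]\times J$ lies in $K$. By (4.3),

$$\sup_{\mathcal B}|U_F|/C_0\ge\exp(-C\ell\log\ell).$$

Rescale $\mathcal B$ to $I$ and apply Lemma 4.3 to $U_F/C_0$, with $\Lambda=\Lambda_0$. Here $N\le C\ell\log\ell$, so $h=o(1/N)$. We obtain a box

$$[a_1-\eta,a_1+\eta]\times(b_1+[-h,h]^q)$$

in the interior of $\mathcal B$ on which $U_F$ does not vanish. A stationary $F$ gives this box no mass. By (b), $F_0$ gives no mass to its translate by $\delta$ in the first coordinate.

Let $g$ be a smooth probability density supported in $[-1,1]$, and define

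$$\psi(a,b)=\Big\{g\Big(\frac{a-a_1}\eta\Big)-g\Big(\frac{a-a_1-\delta}\eta\Big)\Big\}\prod_{i=1}^qg\Big(\frac{b^{(i)}-b_1^{(i)}}h\Big).$$

Then $\int\psi\,dF\le0$, while $\int\psi\,dF_0\ge c\eta h^q$ by (a). Let $\Delta$ be the Fourier transform of $F-F_0$. Fourier inversion gives

$$c\le\iint\min(2,\delta|t|)\,|\hat g(\eta t)|\prod_i|\hat g(hv^{(i)})|\;|\Delta(t,v)|\,dt\,dv. \tag{4.9}$$

Let the design cube be $[-r,r]^q$. On the region $|v|_\infty>r|t|$, use $|\Delta|\le2$ and integrate first in $t$. This region contributes at most

$$C\delta\int|v|^2\prod_i|\hat g(hv^{(i)})|\,dv=C\delta h^{-q-2}=o(1).$$

On the remaining region, substitute $v=tx$ with $x\in[-r,r]^q$, and use $|\Delta(t,tx)|\le|t|\,W(F^x,F_0^x)$. This region contributes at most

$$C\int|t|^{q+1}|\hat g(\eta t)|\,dt\int_{[-r,r]^q}W(F^x,F_0^x)\,dx\le C\eta^{-q-2}\,\overline W(F,F_0).$$

Thus $\overline W(F,F_0)\ge c\eta^{q+2}$. Since $\eta=h^{q+3}/\log\ell$, this implies (3.1) for large $n$. □

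We turn to the upper bounds. Again let $\Delta$ be the Fourier transform of $F-F_0$. Let $\nu$ be the difference of the joint laws of $(Y,X)$ under $F$ and $F_0$, with $X\sim F_X$ in both. Its Fourier transform is

$$M(t,u)=E\big[\Delta(t\xi)e^{iu\cdot X}\big].$$

The empirical and true characteristic functions of $X$ differ by at most $C(\log n/n)^{1/2}$ throughout the ball of radius $n^2$, with probability tending to one. This follows from Hoeffding's inequality on a grid of mesh $1/n$, because both functions are Lipschitz. Also $F_0$ fits with probability at least $1-1/\log n$.

On these events, every $F$ that fits satisfies

$$\|\phi_{n,F}-\phi_{n,F_0}\|\le2(\log n/n)^{1/2},\qquad\sup_{|w|_\infty\le n}|M-(\phi_{n,F}-\phi_{n,F_0})|\le C(\log n/n)^{1/2}.$$

Consequently, if $T\le n$ and $Q$ has density at least $q_T$ on the cube $|w|_\infty\le T$, then

$$\int_{|w|_\infty\le T}|M(w)|^2dw\le C\,(q_T^{-1}+T^{q+1})\,\frac{\log n}n . \tag{4.10}$$

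**LEMMA 4.4.** *There are $\tau\in(0,1)$ and $C$ with the following property. If $L\ge4$ is an integer, $0<\vartheta\le\tau$, $T=\vartheta L$ and*

$$\int_{|w|_\infty\le1}|M(Tw)|^2dw\le\vartheta^{2L},$$

*then $W(F,F_0)\le C/L$.*

**PROOF.** Expansion in Legendre polynomials shows that the coefficients of a polynomial of degree at most $L$ have absolute sum at most $C^L$ times its $L_2$ norm on a fixed cube. For a form $p$ of degree at most $L$ on $R^d$, this sum is therefore at most $C^L\{Ep(\xi)^2\}^{1/2}$. In Case I this is immediate. In Case II it follows by homogeneity.

The measure $\nu$ has bounded support. So, on $|w|_\infty\le1$, the function $M(Tw)$ is within $2(CT)^L/L!\le(C\vartheta)^L$ of its Taylor polynomial of degree $L-1$. The moments $\nu_\alpha$ of $\nu$ with $|\alpha|<L$ therefore satisfy $T^{|\alpha|}|\nu_\alpha|/\alpha!\le(C\vartheta)^L$. Since $\alpha!\le L^{|\alpha|}$,

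$$|\nu_\alpha|\le C^L\vartheta^{L/2},\qquad|\alpha|\le L/2 .$$

For $j\le L/4$, let $p_j(\xi)=\int(\xi\cdot z)^jd(F-F_0)(z)$. Its coefficients have absolute sum at most $C^L$. Hence

$$Ep_j(\xi)^2=\int y^jp_j(\xi)\,d\nu\le C^L\vartheta^{L/2}.$$

The coefficients of $p_j$ are the moments of $F-F_0$ of order $j$, multiplied by positive integers. So all moments of $F-F_0$ of order at most $L/4$ are bounded by $C^L\vartheta^{L/4}$.

By Jackson's theorem, a 1-Lipschitz function on $K$ that vanishes at its center is within $C/L$ of a polynomial of degree at most $L/4$. The coefficients of that polynomial have absolute sum at most $C^L$. Thus

$$W(F,F_0)\le C/L+C^L\vartheta^{L/4}.$$

Choose $\tau$ so that the last term is at most $2^{-L}$. □

**PROOF OF PROPOSITION 2.3.** Take

$$L=\lfloor c_1\log n/\log H_n\rfloor,\qquad\vartheta=\tau/H_n,\qquad T=\vartheta L .$$

If $c_1$ is small, then $T\le c_0\log n/H_n$ and $\vartheta^{2L}\ge n^{-1/2}$. Moreover $L\to\infty$ and $T\ge c/\log\log n$. By (4.10), the integral in Lemma 4.4 is at most $n^{-3/4+o(1)}$. The lemma gives (2.5).

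Under Q3 the choice $H_n=2$ is clearly admissible. Under Q2, write the coordinate density as $e^{-\Psi}$. For large $n$, define $T_n>0$ by $\Psi(T_n)=\log n/(4q+4)$. Then $Q$ has density at least $n^{-1/4}$ on $|w|_\infty\le T_n$.

Put $\lambda=\{\Psi(T_n)-\Psi(0)\}/(2T_n)$. By convexity, $\lambda$ is bounded away from zero for large $n$, and $\Psi(t)\ge\Psi(0)+2\lambda|t|$ for $|t|\ge T_n$. Hence, for large $n$,

$$\int e^{\lambda|t|}dQ_1\le e^{\lambda T_n}+2e^{-\Psi(0)}/\lambda\le n .$$

Thus $\lambda_n\ge\lambda\ge c\log n/T_n$. It follows that $T_n\ge c\log n/(2+\lambda_n)$, as required. □

**PROOF OF PROPOSITION 2.5.** Let

$$\gamma=\min\Big\{\frac1{3s},\frac1{(q+1)(4q+12)}\Big\},\qquad T=n^\gamma .$$

Since $M$ is bounded and Lipschitz, $|M(w)|^{q+3}$ is at most a constant times the integral of $|M|^2$ over the unit ball about $w$. By (4.10), for any fixed $C'$ and large $n$,

$$|M(w)|\le n^{-1/(2q+6)},\qquad|w|_\infty\le C'T.$$

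With $a=0$ in Case II, we have the identity

$$E|\Delta(t\xi)|^2=\int e^{-ita}M(t,-tb)\,d(F-F_0)(a,b).$$

Therefore

$$E|\Delta(t\xi)|\le Cn^{-1/(4q+12)}\le CT^{-q-1},\qquad|t|\le T. \tag{4.11}$$

Two probabilities on a fixed compact set, whose characteristic functions differ by $\Delta_*$, are at Wasserstein distance at most

$$C/T+C\int_{|v|\le T}|\Delta_*(v)|\,dv. \tag{4.12}$$

To see this, subtract a constant from a Lipschitz test function and extend it to have compact support. Then convolve it with a kernel at scale $1/T$ whose Fourier transform vanishes for $|v|>T$.

Apply (4.12) to $F^x$ and $F_0^x$, integrate over $F_X$, and use (4.11). This gives $\overline W(F,F_0)\le C/T$. In Case II apply (4.12) to $F$ and $F_0$. Polar coordinates and (4.11) bound its integral by $CT^qT^{-q-1}$, so $W(F,F_0)\le C/T$. □

**PROOF OF PROPOSITION 2.6.** After translating the coefficients, assume that $K\supset[-h,h]^d$ for some $h>0$. Put $N=\lceil\log2n\rceil$ and $\varepsilon=h/(e^2R)$.

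Let $A$ be a sum of $N$ independent uniform variables on $[-h/N,h/N]$. The $N$th derivative of its density is a measure of total variation at most $(N/h)^N$.

Let $B=(B^{(1)},0,\dots,0)$ be independent of $A$. Under one hypothesis, $B^{(1)}$ is uniform on $[-\varepsilon,\varepsilon]$. Under the other, it follows the $N$-point Gauss quadrature rule for that distribution. At least half of the uniform mass is at distance $\varepsilon/(2N)$ or more from the nodes. So the two coefficient distributions are at Wasserstein distance at least $\varepsilon/(4N)$.

The two laws of $B^{(1)}$ have the same moments of order below $N$. By Taylor's formula in $L_1$, the conditional laws of $Y$ given $X$ differ in total variation by at most

$$(R\varepsilon)^N(N/h)^N/N!\le e^{-N}\le1/(2n).$$

The laws of the whole sample therefore differ by at most $1/2$. Under one of the two hypotheses, any estimator errs by at least $\varepsilon/(8N)$ with probability at least $1/4$. □
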